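# A Short Proof of Active-Kernel Identifiability in Switching Marked Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the identifiability theorem of Anonymous (n.d., Theorem 1) for birth-time gated marked Hawkes processes. The original proof uses a cluster representation, Palm kernels, a resolvent identity, and Laplace transforms. Ours uses only the formula for the likelihood. When birth states are available, one division and one subtraction give the active kernel. When they are hidden, we evaluate the likelihood at repeated copies of a single event. This reveals the finitely many values that the hidden intensity can take, and the largest and smallest of them give the active kernel. The argument also strengthens the theorem: the routine and active decay rates may coincide even when no birth state is known.

## 1 Introduction

A spike, a trade, or a file access can raise the rate of later events, and the size of that effect may depend on a regime that nobody records. Anonymous (n.d.), hereafter *the source paper*, models this by giving every event a routine excitation kernel and adding a second, active kernel to events born while a hidden Markov chain is switched on. The active kernel describes who coordinates with whom. Does the law of the events determine it?

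Theorem 1 of the source paper says that it does, provided that both regimes occur, the coupled actors are exposed, and one of three separation conditions holds: birth states are observed, birth states are consistently recovered, or the two temporal kernels are linearly independent. We take this as the main theorem, since the paper's estimator and its conditional finite-sample analysis both rest on it. Its proof first identifies the response to an event summed over all generations of descendants, and then inverts a transform to return to the first generation.

The likelihood already contains the first generation, so this detour can be avoided. The useful feature of birth-time gating is that the label of the latest event affects only the future. Both values of that label therefore remain possible, and the two resulting intensities differ by exactly the active kernel.

This note contributes:

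1. A proof of the labelled cases in one paragraph, for arbitrary locally integrable kernels.
2. A short proof of the unlabelled case that needs no separation condition. For the source paper's exponential model, this case alone implies its entire Theorem 1.

**Table 1:** Ingredients of the two proofs.

| Task | Source paper | This note |
|---|---|---|
| Quantity read from the law | Palm kernel of a cluster representation | Likelihood |
| Isolating direct excitation | Neumann series and resolvent inversion | Not needed |
| Separating regimes without labels | Laplace transforms, with $\beta_0\ne\beta_1$ | Growth of a product, for any $\beta_0,\beta_1$ |

## 2 Related Work

The source paper follows the spectral approach of Hawkes (1971). For Hawkes processes without a hidden regime, it is standard to prove identifiability by comparing conditional intensities; see Sulem et al. (2021), Bonnet et al. (2022), and Davis & Kresin (2026). Davis et al. (2024) combine such a comparison with an induction over event types. Our labelled argument and our induction adapt these ideas. They do not by themselves settle the unlabelled case, where the observable intensity is an average with unknown, history-dependent posterior weights.

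The closest result with a hidden regime is that of Bonnet & Robin (2025). They identify a discrete-time Hawkes process with a switching baseline by conditioning on short histories and using the identifiability of finite Poisson mixtures. We also reduce to a finite mixture, but time is continuous and the excitation itself switches.

Two further ingredients have precedents. Petrillo (2026) shows that coalescing points in a Hawkes likelihood produces Gamma moments, and uses this to decide when a Hawkes process is a Cox process. Our Eq. 7 is the same calculation with hidden Markov labels. Lemma 1 is a moment version of Teicher's (1963) theorem on finite Gamma mixtures, and we prove it by his method of isolating a dominant component. Our contribution is to combine these devices with the freedom of the last label. None of these earlier theorems is assumed.

## 3 Switching Marked Point Processes and Their Likelihood

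**Model.** A *type* is an actor–mark pair, and there are finitely many types. The regime $Z(t)\in\{0,1\}$ is an exogenous, right-continuous Markov chain with rates $\eta_{\rm on},\eta_{\rm off}$ and any initial law. As in Eqs. 1–2 of the source paper, the event process starts empty at time $0$. Given $Z$, type $b$ has baseline rate $\nu_b\ge0$, and an event of type $a$ at time $s$ adds $\phi^0_{ab}(t-s)+Z(s)\phi^1_{ab}(t-s)$ to that rate at each $t>s$.

The kernels are nonnegative and locally integrable. The source paper takes, for $a=(j,m')$ and $b=(i,m)$,

$$
\phi^r_{ab}(\tau)=\alpha^{(r)}_{j\to i}\,\rho^{(r)}_{m'm}\,\kappa_r(\tau),\qquad \int_0^\infty\kappa_r=1, \tag{1}
$$

with $\kappa_r(\tau)=\beta_re^{-\beta_r\tau}$. Its stability assumption excludes explosion, and we make no other use of it.

**Histories.** A *history* is a list $x=((t_1,a_1),\dots,(t_n,a_n))$ with $0\le t_1\le\dots\le t_n$. It is *strict* if $0<t_1<\dots<t_n$. Write $x_{<k}$ for its first $k-1$ entries and $Z_x=(Z(t_1),\dots,Z(t_n))$ for its labels. For $z\in\{0,1\}^n$ and $t\ge t_n$, define

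$$
\lambda_b(t\mid x,z)=\nu_b+\sum_{k=1}^n\big(\phi^0_{a_kb}+z_k\phi^1_{a_kb}\big)(t-t_k), \tag{2}
$$

$$
w_t(x,z)=\prod_{k=1}^n\lambda_{a_k}(t_k\mid x_{<k},z_{<k})\;
\exp\Big\{-\sum_b\Big[\nu_bt+\sum_{k=1}^n\int_0^{t-t_k}\big(\phi^0_{a_kb}+z_k\phi^1_{a_kb}\big)\Big]\Big\}. \tag{3}
$$

**Likelihood.** For a point process with conditional intensities $\lambda_b$, the density of seeing exactly the events $x$ in $[0,t]$ is $\prod_k\lambda_{a_k}(t_k)\exp\{-\sum_b\int_0^t\lambda_b\}$ (Daley & Vere-Jones, 2003, §§7.2–7.3). This product of hazards and survival probabilities is the only point-process fact we use. Given $Z$, it equals $w_t(x,Z_x)$. The labelled and unlabelled densities are therefore

$$
p_t(x,z)=\Pr(Z_x=z)\,w_t(x,z),\qquad p_t(x)=\sum_zp_t(x,z)=\mathbb E\,w_t(x,Z_x). \tag{4}
$$

**Feasible labels.** Call $z$ *feasible* for $x$ if the product of intensities in Eq. 3 is positive. Call $x$ *possible* if it is strict and has a feasible labelling. Prefixes of possible histories are possible. We record three facts.

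- **(F1)** If $\eta_{\rm on},\eta_{\rm off}>0$ and $x$ is strict, then $p_t(x,z)>0$ exactly when $z$ is feasible. Indeed, every transition probability of $Z$ over a positive time is positive.
- **(F2)** Feasibility depends only on the baselines and the excitation from the first $n-1$ events. In particular, it does not depend on $z_n$.
- **(F3)** If type $a$ occurs before time $T$ with positive probability, then for some $n$ the possible $n$-event histories ending in $a$ before $T$ have positive Lebesgue measure. Indeed, the first $n$ events have density $p_{t_n}(x)$.

## 4 Identifiability and Recovery

A quantity is *identifiable* if it agrees at any two admissible parameter values that give the same law of the observations. Baselines, kernels, switching rates, and the initial law of $Z$ are all unknown. Kernels that agree almost everywhere are regarded as equal. Labels are *consistently recovered* if posterior weights computed from the observations converge to them in probability, uniformly over the events in each bounded window.

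**Theorem 1 (Active-kernel identifiability).** *Observe the process on $[0,T)$, where $T=\infty$ or, for exponential kernels, $T$ is any positive number. Consider parameter values for which*

*(a) $\eta_{\rm on}>0$ and $\eta_{\rm off}>0$;*

*(b) every type $a$ with a nonzero active row $(\phi^1_{ab})_b$ occurs in $[0,T)$ with positive probability.*

*Then the active block $\phi^1$ is identifiable in each of the following cases:*

*(i) the labels are observed or consistently recovered;*

*(ii) only times and types are observed, and the kernels are finite and right-continuous on $[0,\infty)$.*

*Under Eq. 1, the couplings $\alpha^{(1)}$ are also identifiable if $\rho^{(1)}\neq0$ is known, or if its scale is fixed by a normalization such as $\sum_m\rho^{(1)}_{m'm}=1$.*

Appendix A.1 gives the proof. Case (i) covers the first two separation routes of the source theorem. Case (ii) covers the third, $\beta_0\ne\beta_1$, and also covers $\beta_0=\beta_1$.

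Condition (b) makes the source paper's informal exposure condition precise, and it is needed only for rows that never enter the likelihood. Without it, the proof still identifies the active row of every type that occurs.

**Remark 1 (The idea).** Suppose $\nu_a>0$ and a single event of type $a$ has occurred. After a lag $\tau$, the hidden intensity of type $b$ is either

$$
\nu_b+\phi^0_{ab}(\tau)\qquad\text{or}\qquad\nu_b+\phi^0_{ab}(\tau)+\phi^1_{ab}(\tau).
$$

We show that the law determines both numbers, so the active kernel is the distance between them. Longer initial histories are needed only for types whose baseline is zero.

**Remark 2 (Collinear kernels).** Theorem 2 of the source paper shows that one averaged kernel cannot be split into routine and active parts, and its Remark 1 leaves aside what the full law determines. By case (ii), the full law determines the active part even when the two regimes share their decay rate and mark transitions.

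**Support recovery.** The source paper's Theorem 3 is a separate, conditional statement, and we do not reprove it as stated. Step 3 of its proof infers exact zeros of an $\ell_1$-penalized estimator from curvature and a score bound. That inference needs a further condition in general (Zhao & Yu, 2006). For example, let

$$
Q(\theta)=-\tfrac12(\theta-\theta^\star)^\top\begin{pmatrix}1&2\\2&5\end{pmatrix}(\theta-\theta^\star),\qquad\theta^\star=(1,0).
$$

This function is strongly concave and has zero score at $\theta^\star$. For $\lambda>0$, a maximizer of $Q-\lambda\|\cdot\|_1$ over $\theta\ge0$ with the correct support would be $(1-\lambda,0)$. But the penalized objective has derivative $\lambda>0$ in the second coordinate there.

The example is not a Hawkes likelihood, so it refutes the inference and not necessarily the theorem. Thresholding avoids the problem, by a standard argument (see Negahban et al., 2009).

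**Proposition 1 (Thresholded recovery).** *Let $\theta$ collect each actor's two nonnegative gates and two embedding vectors, and let $\|\theta\|$ be the sum of the Euclidean norms of these blocks. Suppose $\theta^\star$ vanishes outside the $4k$ blocks of $k$ participants. Let $Q$ be any objective, let $\lambda,\gamma>0$, and suppose that $\Delta=\widehat\theta-\theta^\star$ satisfies*

$$
\lambda\big(\|\widehat\theta\|-\|\theta^\star\|\big)\le Q(\widehat\theta)-Q(\theta^\star)\le\lambda\|\Delta\|-\gamma\|\Delta\|_2^2. \tag{5}
$$

*Put $\varepsilon=4\lambda\sqrt k/\gamma$. If every nonzero true gate exceeds $2\varepsilon$, then the estimated gates exceeding $\varepsilon$ are exactly the nonzero true gates.*

Appendix A.2 gives the proof. The left inequality in Eq. 5 holds for a penalized maximizer. The right one is an assumption combining score, posterior error, and curvature. If $\lambda$ has order $N_{\rm eff}^{-1/2}$, where $N_{\rm eff}$ counts the participants' active-born events, the required $N_{\rm eff}$ scales as the inverse square of the weakest gate.

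## 5 Conclusion

Active-kernel identifiability follows directly from the likelihood, because the latest event can carry either label. Observed labels let us compare the two resulting intensities at once. Without labels, repeated events reveal the same information. Distinct decay rates may help estimation, but identification does not require them.

## 6 Limitations

Case (ii) uses densities of arbitrarily high order and gives no estimation rate. Kernels that are not finite and right-continuous are covered only under case (i), which is the source theorem's opening hypothesis on labels. We use the empty initial history of the source model and do not treat an unobserved infinite past. Proposition 1 has a different estimator and different hypotheses from the source paper's Theorem 3, and is not a proof of that theorem.

## References

Anonymous. Identifiability and recovery of episodic coordination in switching marked point processes. Manuscript under double-blind review, n.d.

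A. Bonnet, M. Martinez Herrera, and M. Sangnier. Inference of multivariate exponential Hawkes processes with inhibition and application to neuronal activity. arXiv:2205.04107, 2022.

A. Bonnet and S. Robin. A Markov switching discrete-time Hawkes process: application to the monitoring of bats behavior. arXiv:2507.20153, 2025.

D. J. Daley and D. Vere-Jones. *An Introduction to the Theory of Point Processes*, Volume I. Springer, second edition, 2003.

L. Davis and C. Kresin. Optimal estimating equations for compact-memory Hawkes processes. arXiv:2606.22730, 2026.

L. Davis, C. Kresin, B. Baeumer, and T. Wang. Multivariate representations of univariate marked Hawkes processes. arXiv:2407.03619, 2024.

A. G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. *Biometrika*, 58(1):83–90, 1971.

S. Negahban, B. Yu, M. J. Wainwright, and P. Ravikumar. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. In *Advances in Neural Information Processing Systems*, 2009.

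G. Petrillo. When is a Hawkes process a Cox process? arXiv:2612.26908, 2026.

D. Sulem, V. Rivoirard, and J. Rousseau. Bayesian estimation of nonlinear Hawkes process. arXiv:2103.17164, 2021.

H. Teicher. Identifiability of finite mixtures. *Annals of Mathematical Statistics*, 34(4):1265–1269, 1963.

P. Zhao and B. Yu. On model selection consistency of Lasso. *Journal of Machine Learning Research*, 7:2541–2563, 2006.

## A Proofs

### A.1 Theorem 1: Identifiability

Case (ii) uses one elementary lemma. Put $M_q(\ell,c)=\prod_{j=0}^{q-1}(\ell+jc)$, with $M_0=1$.

**Lemma 1.** *Among finite measures $\mu$ with finite support in $[0,\infty)^2$, the numbers $\int M_q\,d\mu$, $q\ge0$, determine the first marginal of $\mu$.*

*Proof.* Let $\sigma$ be the difference of two such measures with the same integrals. Suppose $\sigma$ has atoms with $\ell>0$. Among them choose $(\ell_*,c_*)$ with the largest $c$ and, subject to that, the largest $\ell$. Every other atom satisfies $M_q(\ell,c)/M_q(\ell_*,c_*)\to0$ as $q\to\infty$:

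- If $\ell=0$, the ratio is zero for $q\ge1$.
- If $c<c_*$, its factors tend to $c/c_*<1$.
- If $c=c_*$ and $\ell<\ell_*$, it is at most $\exp\{-\sum_{j<q}(\ell_*-\ell)/(\ell_*+jc_*)\}$, and the series diverges.

Divide $\int M_q\,d\sigma=0$ by $M_q(\ell_*,c_*)$ and let $q\to\infty$. This gives $\sigma\{(\ell_*,c_*)\}=0$, a contradiction. So $\sigma$ is carried by $\{\ell=0\}$. Its total mass is zero by the case $q=0$, and hence its first marginal vanishes. $\square$

*Proof of Theorem 1.* Step 1 treats case (i), Steps 2 and 3 treat case (ii), and Step 4 concludes both. Fix two admissible parameter values with the same law of observations, and call a quantity *determined* if it is the same for both. All times are less than $T$.

**Step 1. With labels, divide and subtract.** If labels are consistently recovered, rounding the posterior weights gives all labels in a bounded window correctly with probability tending to one. The labelled law is thus determined under either hypothesis of case (i).

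The density for the first $n$ labelled events to be $(x,z)$ and the next event to be $(t,b)$ is $p_t(x,z)\lambda_b(t\mid x,z)$. Dividing by $p_t(x,z)$ determines $\lambda_b(t\mid x,z)$ almost everywhere on $\{p_t(x,z)>0\}$. If $x$ is possible and $z$ is feasible, then by (F1) and (F2) both $(z_{<n},0)$ and $(z_{<n},1)$ have positive density. Hence

$$
\phi^1_{a_nb}(t-t_n)=\lambda_b\big(t\mid x,(z_{<n},1)\big)-\lambda_b\big(t\mid x,(z_{<n},0)\big) \tag{6}
$$

is determined for almost every possible $x$ and almost every $t\in(t_n,T)$.

**Step 2. Without labels, repeat an event.** We first check that $p_t(x)$, as defined by Eq. 4, is determined at every history, including those with ties. Fix the types and use the gaps $d=(t_1,t_2-t_1,\dots,t-t_n)$ as coordinates. Every time and lag in Eqs. 2–4 is a sum of gaps, and the kernels and the paths of $Z$ are right-continuous. So $w_t(x,z)$ and $\Pr(Z_x=z)$ are continuous as the gaps approach $d$ from above. Therefore $p_t(x)$ is the limit of its averages over the cubes $d+(0,\epsilon)^{n+1}$ as $\epsilon\downarrow0$, and these averages are determined.

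Now fix a strict history $x$, possibly empty, a later time $t$, and a type $b$. Put

$$
L=\lambda_b(t\mid x,Z_x),\qquad C=\phi^0_{bb}(0)+Z(t)\phi^1_{bb}(0).
$$

Append $q$ copies of $(t,b)$ to $x$ and call the result $x^{(q)}$. Each copy has label $Z(t)$, adds nothing to the integrals in Eq. 3, and raises the intensity of the next copy by $C$. Thus

$$
p_t(x^{(q)})=\mathbb E\big[w_t(x,Z_x)\,M_q(L,C)\big]=\int M_q\,d\mu, \tag{7}
$$

where $\mu(A)=\mathbb E[w_t(x,Z_x)\mathbf 1\{(L,C)\in A\}]$ has at most $2^{n+1}$ atoms. By Lemma 1, its first marginal $\sum_zp_t(x,z)\,\delta_{\lambda_b(t\mid x,z)}$ is determined. So is the support of that marginal, which by (F1) is

$$
V=\{\lambda_b(t\mid x,z):z\text{ feasible for }x\}. \tag{8}
$$

**Step 3. Take the smallest and largest values.** The empty history gives $V=\{\nu_b\}$, so the baselines are determined. We show by induction on $n\ge1$ that, for every possible history $x$ of length $n$ and every $b$, both $\phi^0_{a_nb}$ and $\phi^1_{a_nb}$ are determined on $(0,T-t_n)$.

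The induction hypothesis, applied to the prefixes of $x$, determines the kernels out of $a_k$ on $(0,T-t_k)$ for each $k<n$. By (F2), it therefore determines which labellings of $x$ are feasible. For $t\in(t_n,T)$, it also determines the finite nonempty set

$$
U=\{\lambda_b(t\mid x_{<n},z_{<n}):z\text{ feasible for }x\}.
$$

For $n=1$, no hypothesis is needed and $U=\{\nu_b\}$. Write $\tau=t-t_n$. Since $z_n$ is free, $V$ is the sumset

$$
V=U+\big\{\phi^0_{a_nb}(\tau),\ \phi^0_{a_nb}(\tau)+\phi^1_{a_nb}(\tau)\big\}.
$$

As $\phi^1\ge0$, it follows that

$$
\phi^0_{a_nb}(\tau)=\min V-\min U,\qquad
\phi^0_{a_nb}(\tau)+\phi^1_{a_nb}(\tau)=\max V-\max U. \tag{9}
$$

This completes the induction.

**Step 4. The active block and the couplings.** The same types occur with positive probability under both parameter values. For such a type $a$, (F3) and Step 1 or Step 3 determine every $\phi^1_{ab}$ almost everywhere on some nonempty interval $(0,T-t_n)$. This covers all lags if $T=\infty$, and it determines an exponential kernel for any $T$. For all other types, both active rows vanish by (b). So $\phi^1$ is determined.

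Under Eq. 1, integrating $\phi^1$ determines every product $\alpha^{(1)}_{j\to i}\rho^{(1)}_{m'm}$. If $\rho^{(1)}$ is known, divide by one of its positive entries. If its rows sum to one, sum over $m$. More generally, either all the products vanish and $\alpha^{(1)}=0$, or they determine $\rho^{(1)}$ up to a positive scalar, which the normalization fixes. $\square$

### A.2 Proposition 1: Thresholded recovery

*Proof.* Eq. 5 gives $\gamma\|\Delta\|_2^2\le\lambda(\|\Delta\|+\|\theta^\star\|-\|\widehat\theta\|)$. A block of a nonparticipant contributes zero to the bracket. Each of the other $4k$ blocks $B$ contributes at most $2\|\Delta_B\|_2$, by the triangle inequality. Cauchy–Schwarz then gives $\gamma\|\Delta\|_2^2\le4\lambda\sqrt k\,\|\Delta\|_2$, so $\|\Delta\|_2\le\varepsilon$. Hence each zero gate has estimate at most $\varepsilon$, and each gate larger than $2\varepsilon$ has estimate larger than $\varepsilon$. $\square$
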